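\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\dist}{\operatorname{dist}}

\title{Paying for Anonymity Only Once: Optimal Index-Free Finite-Sum Optimization via Friend Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance-reduced methods minimize an average of $n$ smooth convex functions at a linear rate, but they need to know which function produced each gradient. When the oracle hides this index, Arjevani, Daniely, Jegelka and Lin left a gap between the upper bound $\tO((n^2+n\sqrt\kappa)\log(1/\epsilon))$ and the lower bound $\tilde\Omega(n^2+\sqrt{n\kappa}\log(1/\epsilon))$, where $\kappa$ is the condition number. This paper closes the gap in both terms, using their oracle with two query points per call. Our approach adapts friend substitution from federated learning with client dropout. Functions with similar gradients at the optimum can stand in for one another, so only the sizes of their groups matter, and a group needs recounting only when it splits. With high probability, our algorithm makes $\tO(nW+(n+\sqrt{n\kappa})\log(1/\epsilon))$ calls. Here $W<n$ is the unknown number of functions outside the largest group sharing a gradient at the optimum. We prove a matching lower bound, up to logarithmic factors, for every $W\ge1$. The cost of anonymity is therefore paid only once, and the linear rate is that of the best methods with indices.
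\end{abstract}

\section{Introduction}
Many learning problems minimize an average $F=\frac1n\sum_i f_i$, where each $f_i$ belongs to a data point or a client. If the $f_i$ are convex and $L$-smooth and $F$ is $\mu$-strongly convex, accelerated variance reduction finds an $\epsilon$-optimal point with $\tO((n+\sqrt{n\kappa})\log(1/\epsilon))$ gradients, where $\kappa=L/\mu$ \cite{catalyst,katyusha}. These methods rely on the \textit{identity} of the clients, either to keep a table of past gradients or to compute a full gradient by visiting each client once. Identity is unavailable when, for example, clients report anonymously or the samples have never been enumerated.

This paper considers the \textit{anonymous} setting, in which each query is answered by a uniformly random client whose index is hidden. Arjevani \cite{arjevani} showed that $\Omega(n^2)$ calls are then necessary. Arjevani, Daniely, Jegelka and Lin \cite{adjl} showed that linear convergence is still possible. They obtained the upper and lower bounds
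\begin{align}\label{eq:gap}
\tO\big((n^2+n\sqrt\kappa)\log(1/\epsilon)\big)\qquad\text{and}\qquad\tilde\Omega\big(n^2+\sqrt{n\kappa}\log(1/\epsilon)\big).
\end{align}
Two questions lie between these bounds. Must the $n^2$ calls be spent again for each digit of accuracy? And does anonymity cost a factor $\sqrt n$ in the accelerated term? We show that the answer to both is no.

One might try to use a client's gradient at a fixed point as its name. This fails because many clients may agree at that point and disagree elsewhere, in a pattern that changes from point to point. Counting the clients behind each answer can then cost order $n^2$ calls at every new point.

Our way around this comes from Wang and Xu \cite{wangxu}, who study client dropout in federated learning. They view an unrepresentative round as a full round in which some updates have been substituted, and they bound convergence in terms of the substitution error. They then reduce this error by letting similar clients, called friends, replace each other. Their analysis assumes that friends exist. The anonymous problem needs no such assumption: a small group of clients is cheap to count, and in a large group of friends the miscounted members have substitutes.

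\textbf{Main Contributions}. (1) We give an accelerated method that needs only a substitute for the full gradient at its starting point. It halves the error in $\tO(n+\sqrt{n\kappa})$ calls, up to a term that depends on the substitution error \textit{at the optimum} (Theorem~\ref{thm:stage}). (2) We discover the groups of friends at finer and finer resolutions, and show that all the counting this requires has a one-time cost of $\tO(nW)\le\tO(n^2)$. The total is $\tO(nW+(n+\sqrt{n\kappa})\log(1/\epsilon))$ calls, without knowledge of $W$ (Theorem~\ref{thm:main}). If all clients share a minimizer, then $W=0$ and the first term disappears. (3) Without strong convexity, we improve the bound $\tO(n^2+n\sqrt{L/\epsilon})$ of \cite{adjl} to the optimal $\tO(n^2+\sqrt{nL/\epsilon})$ (Corollary~\ref{cor:convex}). (4) The lower bound in \eqref{eq:gap} concerns expected error, and its high-probability counterpart was left open in \cite{adjl}. We prove one that matches all three terms of our bound, for every $W\ge1$ and $\kappa\ge2$, at polynomially small relative error (Theorem~\ref{thm:lower}).

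\section{Related Work}
With indices, linear convergence was obtained by SAG and SVRG \cite{sag,svrg}, and acceleration by Catalyst and Katyusha \cite{catalyst,katyusha}. Woodworth and Srebro \cite{ws} proved the corresponding lower bounds. Our inner loop is a standard one. It uses the coupling of MiG \cite{mig} and epochs of geometric length \cite{scsg,loopless}.

Without indices, the closest work is \cite{adjl}. It observes that each gradient value has a probability that is a multiple of $1/n$, so rounding the frequencies in $\tO(n^2)$ samples recovers the full gradient. It uses this estimator at every snapshot of SVRG. We borrow the rounding step, but apply it only to small groups. To our knowledge, \eqref{eq:gap} contains the best published bounds for this problem.

Similarity between components has been used for variance reduction in \cite{hofmann,clusters}. These methods know the indices and are given the neighborhoods or clusters. Wang and Xu \cite{wangxu} learn the similarity from the uploaded updates, as we do, but their server also knows who sent each update. In all three works the benefit depends on the clients being similar. Our use of similarity improves the worst case.

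Inexact gradients generally make accelerated methods accumulate error \cite{dgn}, although sampling noise can be accelerated through for least squares \cite{jain}. We control the accumulation with nested snapshots, an idea used in \cite{snvrg,asi}, arranged by random levels as in a skip list \cite{pugh}. Rescaling the gradient difference in a variance-reduced estimator was studied in \cite{driggs}. The new element here is an ordering of the scale factors that gives every sampling error a harmless sign.

\section{Finite-Sum Optimization with Anonymous Clients}
A server and $n\ge2$ clients, indexed by $[n]=\{1,\dots,n\}$, solve
\begin{align}
\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\}.
\end{align}
One \textit{call} to the oracle has two steps.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Query}. The server announces two points $x,x'$.
\item \textbf{Anonymous answer}. A client $i$ is drawn uniformly, independently of the past. The server receives the values and gradients of $f_i$ at $x$ and $x'$, but not $i$.
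\end{enumerate}
This is the stochastic first-order oracle of \cite{adjl} with $B=2$ points per call, which is also the oracle behind their upper bound. Our algorithm uses only the gradients. As in \cite{adjl}, answers are exact and can be tested for equality.

\begin{assumption}[Smoothness and Convexity]\label{as:main}
Each $f_i$ is convex with an $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex with minimizer $x^*$.
\end{assumption}

The server knows $n$, $L$, $\mu$, a point $x_0$ and a bound $\Delta\ge F(x_0)-F(x^*)$. Given $0<\epsilon\le\Delta/2$ and $\delta\in(0,1)$, it must find a point with $F(x)-F(x^*)\le\epsilon$ with probability at least $1-\delta$. We write
\begin{align}
A:=\log_2\frac\Delta\epsilon,\qquad\Lambda:=\Big\lceil32\log_2\frac{n\kappa A}{\delta}\Big\rceil,\qquad W:=n-\max_{g\in\mathbb R^d}\big|\{i:\nabla f_i(x^*)=g\}\big|.
\end{align}
In our results, $\tO$ hides powers of $\Lambda$. It therefore hides $\log\log(1/\epsilon)$ but not $\log(1/\epsilon)$.

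Let $D_i(u;y):=f_i(u)-f_i(y)-\langle\nabla f_i(y),u-y\rangle\ge0$ and $D:=\frac1n\sum_iD_i$. We measure progress by
\begin{align}
\Psi(x):=D(x;x^*)+D(x^*;x)=\langle\nabla F(x),x-x^*\rangle,
\end{align}
which lies between $\mu\|x-x^*\|^2$ and $L\|x-x^*\|^2$.

\section{Convergence Analysis}\label{sec:conv}
An average over a batch of anonymous answers is a sum over all clients with slightly wrong weights. In effect, the clients that were drawn too often substitute for those that were drawn too rarely. We first analyze a method that starts from an arbitrary substitute of this kind. Its parameters are
\begin{align}
\eta=\frac1{64\Lambda^2},\quad\beta=1+2\eta(\Lambda^2+1),\quad m=\frac{216\,n\Lambda}{\eta^2},\quad\theta=\frac12\min\Big\{1,\sqrt{\frac m\kappa}\Big\},\quad T=\Big\lceil\frac{48}\theta\Big\rceil.
\end{align}

\begin{definition}[Substitute Gradient]
A vector $\hat g$ is a substitute gradient at $x$ with substitution error $e$ if there are weights $\rho_i\in[1-\eta,1+\eta]$ such that
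\begin{align}
\hat g=\frac1n\sum_{i=1}^n\rho_i\nabla f_i(x)\qquad\text{and}\qquad e=\frac1n\sum_{i=1}^n\rho_i\nabla f_i(x^*).
\end{align}
\end{definition}

The server need not know the weights. Since $e$ is evaluated at $x^*$, it can be zero even when $\hat g$ is far from $\nabla F(x)$.

The procedure $\textsc{Stage}(w_0,\hat g_0)$ keeps a stack of \textit{anchors}. Anchor $k$ consists of a point $w_k$, a gradient estimate $\hat g_k$ and a level $\nu_k$. Initially $z=w_0$, and the stack holds anchor $0$ with $\nu_0=\infty$. Rounds $k=1,\dots,T$ each have three steps.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Epoch}. Draw $\tau_k\in\{1,2,\dots\}$ from the geometric distribution with mean $m$. Repeat the following $\tau_k$ times: set $y=\theta z+(1-\theta)w_{k-1}$, call the oracle at $(y,w_{k-1})$, and update
\begin{align}
z\leftarrow z-\frac1{8L\theta}\Big(\hat g_{k-1}+\beta\big(\nabla f_i(y)-\nabla f_i(w_{k-1})\big)\Big).
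\end{align}
Then set $w_k=\theta z+(1-\theta)w_{k-1}$.
\item \textbf{Anchor placement}. Draw $\nu_k$ independently, with $\Pr(\nu_k=j)=2^{-j}$ for $j\ge1$. Pop all anchors of level less than $\nu_k$, let $p$ be the anchor left on top, and push $k$. Let $q_k$ be the number of anchors of level $\nu_k$ now on the stack. If $\nu_k>\Lambda$ or $q_k>\Lambda$, declare an \textit{overflow} and return $w_0$. Otherwise set $b_k=\Lambda(\Lambda-\nu_k)+q_k$.
\item \textbf{Anchor gradient}. Make $m$ calls at $(w_k,w_p)$, answered by clients $i_1,\dots,i_m$, and set
\begin{align}\label{eq:anchor}
\hat g_k=\hat g_p+\frac{1+2\eta b_k}m\sum_{l=1}^m\big(\nabla f_{i_l}(w_k)-\nabla f_{i_l}(w_p)\big).
\end{align}
\end{enumerate}
The output $w_{\rm out}$ is chosen uniformly from $w_1,\dots,w_T$.

\begin{theorem}\label{thm:stage}
Under Assumption~\ref{as:main}, let $\hat g_0$ be a substitute gradient at $w_0$ with substitution error $e$. There is an event $\mathcal R$ of probability at least $1-3T2^{-\Lambda}$ such that
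\begin{align}
\E\big[\mathbf 1_{\mathcal R}\,\Psi(w_{\rm out})\big]\le\frac12\Psi(w_0)+\frac{10\|e\|^2}\mu.
\end{align}
The expected number of calls is at most $2Tm=\tO(n+\sqrt{n\kappa})$.
\end{theorem}

The proof is in Appendix~\ref{app:stage}. The bound has a contraction term and a substitution term, and the sampling errors of the $T$ batches appear in neither. This is the purpose of the factors $1+2\eta b_k$. They make the weight of every client increase from the bottom of the stack to the top, whatever the fluctuations of the batches within their typical range. The method then minimizes a surrogate that equals a reweighted objective plus one nonnegative penalty per anchor, and placing a new anchor can only lower the surrogate at the current point.

\underline{\textbf{Convergence Rate}}: If $\hat g_0$ is the plain average of $N\ge m$ answers, then $\E\|e\|^2=\frac1{Nn}\sum_i\|\nabla f_i(x^*)\|^2$, and the bound has a floor. If $\hat g_0$ is the rounded estimator of \cite{adjl}, then $e=0$, and repeating the stage costs $\tO((n^2+\sqrt{n\kappa})A)$ calls. This answers the second question of the introduction. The first question requires a cheaper substitute.

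\section{Friend Gradient Substitution}
Moving weight between two clients with the same gradient at $x^*$ leaves $e$ unchanged. The server therefore needs only the correct \textit{total} weight of each such group. The groups are hidden, because $x^*$ is unknown, but they can be seen at a resolution that improves as the iterate approaches $x^*$.

\begin{definition}[Friendship]
Clients $i$ and $j$ are $t$-friends at $x$ if $\|\nabla f_i(x)-\nabla f_j(x)\|\le t$. The partition of $[n]$ into the connected components of this relation is denoted by $\Pi(x,t)$.
\end{definition}

The triangle inequality and smoothness give two facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item Within a cell of $\Pi(x,t)$, the gradients at $x$ differ by at most $nt$.
\item $\Pi(x,t)$ refines $\Pi(x',t')$ whenever $t'\ge t+2L\|x-x'\|$.
\end{enumerate}

\subsection{Algorithm}
The server maintains a \textit{roster}. It consists of a point $a$, a partition $\mathcal P$ of the clients, the sizes of its cells, and a table that gives a client's cell from its gradient at $a$. Initially $a=x_0$ and $\mathcal P=\{[n]\}$.

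\textbf{Friend Discovery}. The procedure $\textsc{Census}(x,t,s)$ makes $N=m+216ns\Lambda$ calls at $(a,x)$. Let $\mathcal Q$ be the common refinement of $\mathcal P$ and $\Pi(x,t)$. Provided that every client answers at least once, the server can assign each answer to its cell $Q\in\mathcal Q$. Let $\tilde n_Q$ be $n/N$ times the number of answers in $Q$. Call $Q$ \textit{small} if $\tilde n_Q\le3s$ and \textit{large} otherwise.

For a small cell, the estimated size $\hat n_Q$ is the integer nearest to $\tilde n_Q$. For each $C\in\mathcal P$, the part of $|C|$ not used by its small cells is divided among its large cells in proportion to $\tilde n_Q$. The procedure returns
\begin{align}
\hat g=\frac1n\sum_{Q\in\mathcal Q}\hat n_Q\,g_Q,
\end{align}
where $g_Q$ is any gradient at $x$ received from $Q$. The census is \textit{conclusive} if each $C\in\mathcal P$ contains at most one large cell.

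\textbf{Phases}. Let $r_h=2^{-\Lambda h}\sqrt{2\Delta/\mu}$, $t_h=\mu r_h/(4n)$ and $K=\lceil(A+\log_2\kappa)/(2\Lambda)\rceil$. In phase $h=0,\dots,K-1$, the server makes the following \textit{attempt} for $s=1,2,4,\dots$ until one is accepted.
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item \textbf{Descent}. Set $x=a$. Repeat $4\Lambda$ times: $\hat g\leftarrow\textsc{Census}(x,0,s)$ and $x\leftarrow\textsc{Stage}(x,\hat g)$.
\item \textbf{Verification}. Run $\hat g\leftarrow\textsc{Census}(x,t_{h+1},s)$. Accept if the census is conclusive and $\|\hat g\|\le\mu r_{h+1}/2$.
\item \textbf{Roster update}. On acceptance, set $a=x$ and $\mathcal P=\Pi(x,t_{h+1})$. The size of each new cell is the sum of the $\hat n_Q$ inside it.
\end{enumerate}
The final output is $a$. If a step cannot be executed because an earlier census was faulty, the algorithm stops and the run counts as a failure.

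\textbf{Remark on Computation}: The roster holds at most $n$ gradients, as does the estimator of \cite{adjl}. Pairwise distances are needed only in the verification step, where they cost $O(n^2d)$ arithmetic operations. Our complexity bounds count oracle calls.

\subsection{Convergence Analysis}
The first lemma describes what a census achieves. Part (b) is the substitution step. The counts of large cells may be wrong, but each error can be assigned entirely to clients who are friends at the optimum.

\begin{lemma}\label{lem:census}
Suppose that the roster is correct. With probability at least $1-2^{-\Lambda}$, $\textsc{Census}(x,t,s)$ hears from every client and has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If it is conclusive, then $\hat n_Q=|Q|$ for every $Q$, and $\|\hat g-\nabla F(x)\|\le nt$.
\item Suppose that each $C\in\mathcal P$ has a core $G_C\subseteq C$ with $|C\setminus G_C|\le s$, within which the gradients at $x^*$ differ by at most $\sigma$. If $t=0$, then $\hat g$ is a substitute gradient at $x$ with $\|e\|\le\sigma$.
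\item If each $C$ has such a core, and each core lies in a single cell of $\Pi(x,t)$, then the census is conclusive.
\end{enumerate}
\end{lemma}

Next we bound how large $s$ must be. Let $\Pi^*_0=\{[n]\}$ and $\Pi_h^*=\Pi(x^*,3Lr_h)$ for $h\ge1$. These partitions are nested and do not depend on the run. Fix a set $G^*$ of $n-W$ clients with equal gradients at $x^*$. For each cell $C$ of $\Pi^*_h$, choose a cell $C^\circ\subseteq C$ of $\Pi^*_{h+2}$ as follows: take the one containing $G^*$ if $G^*\subseteq C$, and a largest one otherwise. Put
\begin{align}
s_h:=\max_{C\in\Pi_h^*}|C\setminus C^\circ|.
\end{align}
We will see that an attempt in phase $h$ is accepted with high probability once $s\ge s_h$. The sum of these requirements does not grow with the number of phases.

\begin{lemma}\label{lem:splits}
$\sum_{h\ge0}s_h\le2W(1+\log_2n)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}. Together with Theorem~\ref{thm:stage} they give the main result (see Appendix~\ref{app:main}).

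\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:main}, with probability at least $1-\delta$, the algorithm returns a point $x$ with $F(x)-F(x^*)\le\epsilon$, and its number of calls is
\begin{align}
O\Big(nW\Lambda^3+\big(n\Lambda^6+\sqrt{n\kappa}\,\Lambda^{7/2}\big)(A+\Lambda)\Big)=\tO\Big(nW+(n+\sqrt{n\kappa})\log\frac\Delta\epsilon\Big).
\end{align}
\end{theorem}

\underline{\textbf{Convergence Rate}}: Apart from a one-time cost of at most $\tO(n^2)$, each digit of accuracy takes $\tO(n+\sqrt{n\kappa})$ calls, compared with $\tO(n^2+n\sqrt\kappa)$ in \cite{adjl}. The saving per digit is a factor $n$ when $\kappa\le n$ and a factor $\sqrt n$ when $\kappa\ge n^2$. As in \cite{adjl}, the guarantee holds at a given confidence level, whose logarithm enters through $\Lambda$.

\begin{corollary}\label{cor:convex}
Let the $f_i$ be convex and $L$-smooth, and let $F$ have a minimizer within a known distance $R$ of $x_0$. For $\epsilon\le LR^2/2$, an $\epsilon$-optimal point can be found with probability at least $1-\delta$ in $\tO(n^2+\sqrt{nLR^2/\epsilon})$ calls, where the hidden factor is polynomial in $\log(nLR^2/(\epsilon\delta))$.
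\end{corollary}

This matches the lower bound $\tilde\Omega(n^2+\sqrt{nL/\epsilon})$ in \cite[Fact 1]{adjl}, which is stated for normalized problems with $\epsilon=O(1/n^2)$.

\section{Lower Bounds}
Each term in Theorem~\ref{thm:main} is necessary, even if the oracle accepts more than two points.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0$ with the following property. Let $\kappa\ge2$ and $1\le W_0\le n-1$. Consider a randomized algorithm that makes at most $N$ calls, with any fixed number of points per call. Suppose that it returns an $\epsilon$-optimal point with probability at least $3/4$ on every instance with $W\le W_0$, in every dimension. Then
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $N\ge nW_0/8$, and
\item $N=\Omega\big((n/\log n+\sqrt{n\kappa})\log(\Delta/\epsilon)\big)$ if $\Delta/\epsilon\ge(n\kappa)^{c_0}$.
\end{enumerate}
Both bounds hold even when every $f_i$ is $\mu$-strongly convex.
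\end{theorem}

The proof is in Appendix~\ref{app:lower} and uses known tools. Part (a) is the coin argument of \cite{arjevani} with unequal groups. Part (b) gives Nesterov's chain \cite{nesterov} to a single client and hides it by the random rotation technique of \cite{ws}. Taking $W_0=n-1$ shows that, in this range of $\epsilon$, the complexity of the anonymous problem is
\begin{align}
\tilde\Theta\big(n^2+(n+\sqrt{n\kappa})\log(\Delta/\epsilon)\big).
\end{align}

\section{Conclusion}
We determined the oracle complexity of smooth convex finite sums without indices, up to logarithmic factors, in the model of \cite{adjl} with at least two points per call. An anonymous batch acts as a substitute for the full sum, and only its error at the optimum limits an accelerated method. Friends remove this error, and their groups split so rarely that counting them has a one-time cost. We have not optimized the powers of $\Lambda$, and finding the exact logarithmic overhead remains open.

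\appendix
\section{Proofs}
We use the following consequences of the parameter choices:
\begin{align}\label{eq:params}
\Lambda\ge32,\quad2^\Lambda\ge2^{28}n^4\kappa^4,\quad T\le97\sqrt\kappa\le2^\Lambda,\quad\beta-1+\eta\le\frac1{16},\quad\lambda:=\frac{4L\theta^2}m\le\mu.
\end{align}
A batch of $N\ge m$ calls is \textit{balanced} if every client answers between $(1-\eta/6)N/n$ and $(1+\eta/6)N/n$ times. By the Chernoff bound, a batch is unbalanced with probability at most
\begin{align}\label{eq:balanced}
2n\exp\Big(-\frac{\eta^2N}{108n}\Big)\le2n\exp(-2\Lambda)\le2^{-\Lambda-1}.
\end{align}

\subsection{Proof of Theorem~\ref{thm:stage}}\label{app:stage}
We start with a single epoch.

\begin{lemma}\label{lem:epoch}
Let $H$ be $\beta F$ plus an affine function. Run one epoch from $(w,z)$ with gradient estimate $\nabla H(w)$, and let $(w^+,z^+)$ be the result. Then
\[
\E\Big[H(w^+)+\lambda\|z^+-x^*\|^2+\frac\theta2D(x^*;w^+)\Big]\le(1-\theta)H(w)+\theta H(x^*)+\lambda\|z-x^*\|^2.
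\]
\end{lemma}

\begin{proof}
Extend the inner iteration to an infinite sequence $z_0=z,z_1,\dots$, independent of the epoch length $\tau$. Let $y_l=\theta z_l+(1-\theta)w$, so that $(w^+,z^+)=(y_\tau,z_\tau)$. Let $v_l$ be the stochastic gradient of step $l$ and put $\alpha=1/(8L)$. Then $z_{l+1}=z_l-(\alpha/\theta)v_l$ and $y_{l+1}=y_l-\alpha v_l$.

Write $\E_l$ for expectation given $z_l$. We have $\E_lv_l=\nabla H(y_l)$. The inequality $\|\nabla f_i(w)-\nabla f_i(y)\|^2\le2LD_i(w;y)$ for smooth convex functions \cite[Theorem 2.1.5]{nesterov} gives
\[
\E_l\|v_l\|^2\le\|\nabla H(y_l)\|^2+2L\beta^2D(w;y_l).
\]
Put $Z_l=4L\theta^2\|z_l-x^*\|^2$. Since $H$ is $\beta L$-smooth and $\beta L\alpha\le1$,
\begin{align*}
\E_l[H(y_{l+1})+Z_{l+1}]&\le H(y_l)+Z_l-\theta\langle\nabla H(y_l),z_l-x^*\rangle-\alpha\|\nabla H(y_l)\|^2+\frac\alpha2(1+\beta L\alpha)\E_l\|v_l\|^2\\
&\le H(y_l)+Z_l-\theta\langle\nabla H(y_l),z_l-x^*\rangle+\frac{\beta^2}4D(w;y_l).
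\end{align*}
Now $\theta(z_l-x^*)=\theta(y_l-x^*)+(1-\theta)(y_l-w)$, and $\langle\nabla H(y),y-u\rangle=H(y)-H(u)+\beta D(u;y)$ for all $u,y$. Substituting, and using $\beta\ge1$ and $\beta^2/4\le(1-\theta)\beta$, we obtain
\[
\E_l[H(y_{l+1})+Z_{l+1}]+\theta D(x^*;y_l)\le(1-\theta)H(w)+\theta H(x^*)+Z_l.
\]
Take expectations, multiply by $\Pr(\tau=l+1)=\frac1m(1-\frac1m)^l$, and sum over $l\ge0$. The series converge, because $H$ is bounded below and so $\E Z_l$ grows at most linearly. The terms $Z_l$ on the right sum to $\frac1mZ_0+(1-\frac1m)\E Z_\tau$. The terms $D(x^*;y_l)$ sum to at least $(1-\frac1m)\E D(x^*;y_\tau)$. Rearranging and using $m\ge2$ proves the lemma.
\end{proof}

\textbf{Weights}. Call a round \textit{regular} if it has no overflow and its batch is balanced. Let $I_k$ be the indicator that rounds $1,\dots,k$ are regular, with $I_0=1$, and let $\mathcal R=\{I_T=1\}$. We have $\Pr(\nu_k>\Lambda)=2^{-\Lambda}$. If $q_k>\Lambda$, then the last $\Lambda$ earlier rounds of level at least $\nu_k$ all have level exactly $\nu_k$. This has probability at most $2^{-\Lambda}$, since $\Pr(\nu=j\mid\nu\ge j)=1/2$. Together with \eqref{eq:balanced}, this gives $\Pr(\mathcal R)\ge1-3T2^{-\Lambda}$.

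Let $\rho^0$ be the weights of $\hat g_0$ and put $b_0=0$. In a regular round, \eqref{eq:anchor} reads
\begin{align}\label{eq:weights}
\hat g_k=\hat g_p+\frac1n\sum_i\rho_i^k\big(\nabla f_i(w_k)-\nabla f_i(w_p)\big),\qquad|\rho_i^k-(1+2\eta b_k)|\le\eta.
\end{align}
In particular, $b_j<b_k$ implies $\rho_i^j\le\rho_i^k$ for every client $i$. Going up the stack, levels do not increase, and $q$ increases by one within a level. Since $1\le q\le\Lambda$, the numbers $b$ increase strictly and are at most $\Lambda^2$. Hence each client's weights are nondecreasing up the stack and at most $\beta$.

\textbf{Surrogate}. Suppose that $I_k=1$, and let $0=k_0<\dots<k_r=k$ be the stack after round $k$. With the convention $\rho_i^{k_{r+1}}=\beta$, define
\[
H_k(u)=\langle e,u-x^*\rangle+\frac1n\sum_{i=1}^n\Big[\rho_i^0D_i(u;x^*)+\sum_{l=0}^r\big(\rho_i^{k_{l+1}}-\rho_i^{k_l}\big)D_i(u;w_{k_l})\Big].
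\]
All coefficients are nonnegative. The surrogate has three properties.

First, the coefficients of each $f_i$ add up to $\beta$, so $H_k$ is $\beta F$ plus an affine function. Summation by parts and \eqref{eq:weights} give
\[
\nabla H_k(w_k)=\frac1n\sum_i\Big[\rho^0_i\nabla f_i(w_0)+\sum_{l=1}^r\rho_i^{k_l}\big(\nabla f_i(w_{k_l})-\nabla f_i(w_{k_{l-1}})\big)\Big]=\hat g_k.
\]
Thus Lemma~\ref{lem:epoch} applies to round $k+1$ with $H=H_k$.

Second, for $k\ge1$,
\begin{align}\label{eq:jump}
H_k(w_k)\le H_{k-1}(w_k).
\end{align}
To see this, compare the two sums. The terms of anchors below $p$ are unchanged. The terms of popped anchors were nonnegative and are removed. The new term vanishes at $w_k$. The coefficient of $D_i(\cdot;w_p)$ becomes $\rho_i^k-\rho_i^p$. Before, it was $\beta-\rho_i^p$ if nothing was popped, and otherwise $\rho_i^j-\rho_i^p$ for a popped anchor $j$. In the latter case $\nu_j<\nu_k$, so $b_j>b_k$. In both cases the coefficient does not increase.

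Third, let $\zeta=2\|e\|^2/\mu$. Young's inequality gives $|\langle e,u-x^*\rangle|\le\frac\mu8\|u-x^*\|^2+\zeta\le\frac14D(u;x^*)+\zeta$. Therefore
\begin{align}\label{eq:sandwich}
H_k(u)+\zeta\ge\tfrac12D(u;x^*)\qquad\text{and}\qquad H_0(w_0)+\zeta\le2\Psi(w_0)+2\zeta.
\end{align}

\textbf{The surrogate at the optimum}. For $1\le j\le k$, let $M_{j,k}=\max_{j<l\le k}\nu_l$, with $M_{k,k}=0$. Suppose that $I_k=1$ and that $j<k$ is on the stack. The anchor directly above $j$ has level $M_{j,k}\le\nu_j$, so their numbers $b$ differ by at most $\Lambda(\nu_j-M_{j,k})+\Lambda-1$. The same bound holds for $j=k$, where $\beta$ corresponds to $b=\Lambda^2+1$. By \eqref{eq:weights}, the coefficient of $D_i(\cdot;w_j)$ in $H_k$ is at most
\[
\omega_{j,k}:=2\eta\Lambda\,(\nu_j-M_{j,k}+1)_+.
\]
The coefficient of $D_i(\cdot;w_0)$ is at most $\beta-1+\eta\le1/16$. Hence
\[
I_kH_k(x^*)\le\frac1{16}\Psi(w_0)+\sum_{j=1}^k\omega_{j,k}\,I_{j-1}\Psi(w_j).
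\]

Think of all levels as drawn in advance. The factor $\omega_{j,k}$ depends only on $\nu_j,\dots,\nu_k$, so it is independent of $I_{j-1}\Psi(w_j)$. For every integer $M\ge0$ we have $\E(\nu_j-M+1)_+\le4\cdot2^{-M}=4\Pr(\nu_j>M)$. By symmetry, $\Pr(\nu_j>M_{j,k})\le1/(k-j+1)$. It follows that
\[
\sum_{k=j}^{T-1}\E\,\omega_{j,k}\le8\eta\Lambda(1+\ln T)\le\frac14.
\]
With $S:=\sum_{k=1}^T\E[I_{k-1}\Psi(w_k)]$, we conclude that
\begin{align}\label{eq:excess}
\sum_{k=0}^{T-1}\E[I_kH_k(x^*)]\le\frac T{16}\Psi(w_0)+\frac S4.
\end{align}

\textbf{Summation}. Let $U_0=H_0(w_0)+\zeta$ and $U_k=H_{k-1}(w_k)+\zeta$ for $k\ge1$. Let $z^{(k)}$ be the value of $z$ after round $k$, and put $V_k=(1-\theta)U_k+\lambda\|z^{(k)}-x^*\|^2$. Lemma~\ref{lem:epoch} and \eqref{eq:jump} give
\[
\E\Big[I_k\Big(V_{k+1}+\theta U_{k+1}+\frac\theta2D(x^*;w_{k+1})\Big)\Big]\le\E[I_kV_k]+\theta\zeta+\theta\,\E[I_kH_k(x^*)].
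\]
When $I_k=1$, \eqref{eq:sandwich} shows that $V_{k+1}\ge0$ and that the other two terms on the left add up to at least $\frac\theta2\Psi(w_{k+1})$. By induction, all these expectations are finite. Since $I_{k+1}\le I_k$, summing over $k<T$ and using \eqref{eq:excess} yields
\[
\frac\theta2S\le V_0+\theta T\zeta+\frac{\theta T}{16}\Psi(w_0)+\frac\theta4S.
\]
Finally, $V_0\le3\Psi(w_0)+2\zeta$ by \eqref{eq:sandwich} and $\lambda\le\mu$. As $\theta T\ge48$,
\[
\E[\mathbf 1_{\mathcal R}\Psi(w_{\rm out})]\le\frac ST\le\frac{12\Psi(w_0)+8\zeta}{\theta T}+4\zeta+\frac14\Psi(w_0)\le\frac12\Psi(w_0)+5\zeta.
\]
Each round makes at most $2m$ calls in expectation, and $Tm=O(m+\sqrt{m\kappa})$ with $m=O(n\Lambda^5)$. \qed

\subsection{Proofs of Lemmas~\ref{lem:census} and~\ref{lem:splits}}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:census}]
The partition $\mathcal Q$ is determined before the calls are made. For a cell with $|Q|\le4s$, the Chernoff bound gives
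\[
\Pr\Big(\big|\tilde n_Q-|Q|\big|\ge\frac12\Big)\le2\exp\Big(-\frac N{12n|Q|}\Big)\le2\exp(-2\Lambda).
\]
By \eqref{eq:balanced} and a union bound, with probability at least $1-2^{-\Lambda}$ the batch is balanced and no such deviation occurs. Assume this event.

Every cell satisfies $\tilde n_Q/|Q|\in[1-\eta/6,1+\eta/6]$. So small cells have $|Q|\le4s$ and are counted exactly, and large cells have $|Q|>2s$. The amount divided among the large cells of $C$ is therefore their true total size. It follows that $\sum_{Q\subseteq C}\hat n_Q=|C|$ and that every large cell satisfies
\[
\Big|\frac{\hat n_Q}{|Q|}-1\Big|\le\frac{1+\eta/6}{1-\eta/6}-1\le\frac\eta2.
\]

(a) If $C$ has only one large cell, that cell is also counted exactly. The bound on $\hat g$ then follows from (F1).

(b) A large cell $Q\subseteq C$ satisfies $|Q\cap G_C|\ge|Q|-s\ge|Q|/2$. Give each $i\in Q\cap G_C$ the weight
\[
\rho_i=1+\frac{\hat n_Q-|Q|}{|Q\cap G_C|}\in[1-\eta,1+\eta],
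\]
and give all remaining clients the weight $1$. The weights in each cell add up to $\hat n_Q$. Since $t=0$, the clients in a cell have the same gradient at $x$, so $\hat g=\frac1n\sum_i\rho_i\nabla f_i(x)$. Moreover, $\sum_{i\in G_C}(\rho_i-1)=0$ for each $C$. Pick a client $i_C$ in each nonempty core. Since $\nabla F(x^*)=0$,
\[
e=\frac1n\sum_C\sum_{i\in G_C}(\rho_i-1)\big(\nabla f_i(x^*)-\nabla f_{i_C}(x^*)\big),
\]
and hence $\|e\|\le\eta\sigma\le\sigma$.

(c) A cell of $\mathcal Q$ inside $C$ that does not meet $G_C$ has at most $s$ members, so it is small. At most one cell meets $G_C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:splits}]
Say that a client \textit{departs} at $h$ if it lies in $C\setminus C^\circ$ for its cell $C\in\Pi_h^*$. At least $s_h$ clients depart at $h$, and members of $G^*$ never depart. Fix one of the other $W$ clients and consider only even $h$. It departs at most once from a cell containing $G^*$, because the partitions are nested. At any other departure, its cell in $\Pi^*_{h+2}$ has at most half the size of its cell in $\Pi^*_h$. So it departs at most $1+\log_2n$ times. The same holds for odd $h$.
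\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}}\label{app:main}
We show that the following invariant holds at the start of phase $h$: the roster is correct, $\|a-x^*\|\le r_h$, and $\mathcal P$ refines $\Pi^*_h$. It holds for $h=0$ by strong convexity. Assume it for $h$. Call an attempt \textit{good} if all its censuses satisfy Lemma~\ref{lem:census} and all rounds of its stages are regular.

\textbf{An accepted good attempt preserves the invariant}. This holds for any $s$. By Lemma~\ref{lem:census}(a), the new sizes are exact and
\[
\|\nabla F(x)\|\le\tfrac12\mu r_{h+1}+nt_{h+1}\le\mu r_{h+1}.
\]
Hence $\|x-x^*\|\le r_{h+1}$. Since $t_{h+1}\le Lr_{h+1}$, (F2) shows that $\Pi(x,t_{h+1})$ refines $\Pi^*_{h+1}$.

\textbf{An attempt with $s\ge s_h$ is likely to be accepted}. Each $C\in\mathcal P$ lies in a cell $C'$ of $\Pi_h^*$. Take $G_C=C\cap(C')^\circ$. Then $|C\setminus G_C|\le s$, and by (F1) these sets are cores with $\sigma=3nLr_{h+2}$. Apply Lemma~\ref{lem:census}(b) and Theorem~\ref{thm:stage} to each of the $4\Lambda$ stages. The final point $x$ satisfies
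\[
\E\big[\mathbf 1_{\rm good}\|x-x^*\|^2\big]\le\frac1\mu\Big(2^{-4\Lambda}Lr_h^2+\frac{20\sigma^2}\mu\Big)\le181\,n^2\kappa^2r_{h+2}^2.
\]
Let $r'=t_{h+1}/(4L)=r_{h+1}/(16n\kappa)$. By Markov's inequality and \eqref{eq:params},
\begin{align}\label{eq:markov}
\Pr\big(\text{good and }\|x-x^*\|>r'\big)\le181\cdot256\,n^4\kappa^4\,2^{-2\Lambda}\le2^{-\Lambda}.
\end{align}
Suppose that the attempt is good and $\|x-x^*\|\le r'$. Then $3Lr_{h+2}+2Lr'\le t_{h+1}$, so $\Pi^*_{h+2}$ refines $\Pi(x,t_{h+1})$ by (F2). By Lemma~\ref{lem:census}(c), the verification is conclusive. By Lemma~\ref{lem:census}(a), $\|\hat g\|\le Lr'+nt_{h+1}\le\mu r_{h+1}/2$. The attempt is therefore accepted.

\textbf{Probability}. In each phase, consider the attempts up to the first one with $s\ge s_h$. There are at most $2+\log_2n\le\Lambda$ of them, and there are $K\le A$ phases. The probability that one of these attempts is not good, or that an event in \eqref{eq:markov} occurs, is at most
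\[
A\Lambda\big(4\Lambda(3T+1)+2\big)2^{-\Lambda}\le1200A\sqrt\kappa\,\Lambda^22^{-\Lambda}\le\frac\delta2.
\]
Otherwise the invariant holds for $h=K$, and the output has error at most $\frac L2r_K^2=\kappa\Delta2^{-2\Lambda K}\le\epsilon$.

\textbf{Number of calls}. On the same event there are at most $N_0=4K\Lambda^2T$ rounds. The sum of $N_0$ independent epoch lengths exceeds $2N_0m$ only if a binomial variable of mean $2N_0$ is less than $N_0$. This has probability at most $\exp(-N_0/4)\le\delta/2$. Otherwise the stages make at most $3N_0m$ calls.

The values of $s$ tried in phase $h$ add up to at most $1+4s_h$. So the censuses make $O(K\Lambda^2m+n\Lambda^2\sum_hs_h)$ calls. By Lemma~\ref{lem:splits} and $K\Lambda=O(A+\Lambda)$, the total is
\[
O\big(nW\Lambda^3+\Lambda(m+\sqrt{m\kappa})(A+\Lambda)\big).
\]
Substituting $m=O(n\Lambda^5)$ proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
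Add $\frac\mu2\|x-x_0\|^2$ to every $f_i$, with $\mu=\epsilon/R^2$. The server can adjust each answer without knowing the index. Apply Theorem~\ref{thm:main} with $\Delta=LR^2/2$, accuracy $\epsilon/2$ and condition number $1+LR^2/\epsilon$. The error for the original objective is at most $\epsilon/2+\mu R^2/2=\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\textbf{Part (a)}. Let $j=\lceil W_0/2\rceil\le n/2$. In dimension one, let either $j-1$ or $j$ clients hold $\frac\mu2x^2-ux$, and let the others hold $\frac\mu2x^2$. Both instances have $W\le W_0$. Put $x_0$ midway between the two minimizers, and choose $u$ so that the initial error is $\Delta$. No point is $\epsilon$-optimal for both instances, so the two transcripts must have total variation distance at least $1/2$.

A call reveals at most the type of the sampled client. The Kullback--Leibler divergence of $\mathrm{Bernoulli}(\frac{j-1}n)$ from $\mathrm{Bernoulli}(\frac jn)$ is at most their $\chi^2$ divergence, which is $1/(j(n-j))\le4/(nW_0)$. Pinsker's inequality gives $4N/(nW_0)\ge1/2$.

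\textbf{Part (b): the instance}. Let $x_0=0$, $L'=L-\mu$, and
\[
\bar\varphi=\min\big\{\sqrt{8n/\kappa},\ \ln(4n+2)\big\},\qquad J=\Big\lfloor\frac{\ln(\Delta/\epsilon)}{4\bar\varphi}\Big\rfloor,\qquad\varrho=\sqrt J+1.
\]
For large $c_0$ we have $1\le J\le\sqrt\kappa\ln(\Delta/\epsilon)$. Let $v_1,\dots,v_J$ be uniformly random orthonormal vectors in $\mathbb R^d$. For $y\in\mathbb R^d$, write $y_j=\langle v_j,y\rangle$, with the convention $y_0=1$. Given $\xi\ge0$, \textit{constraint} $j\in[J]$ is $|y_{j-1}-y_j|\le\xi$. Let $X_{\rm odd}$ and $X_{\rm even}$ be the sets of points of norm at most $\varrho$ that satisfy the odd and the even constraints, respectively. Define
\[
f_1(x)=\frac\mu2\|x\|^2+\frac{L'}4\big(\dist^2(x,X_{\rm odd})+\dist^2(x,X_{\rm even})\big),\qquad f_i(x)=\frac\mu2\|x\|^2\quad(i\ge2).
\]
These functions are $L$-smooth and $\mu$-strongly convex, and $W\le1$.

\textbf{The minimizer}. First take $\xi=0$ and omit the norm constraint. Then
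\[
F(x)=\frac\mu2\|x\|^2+\frac{L'}{4n}\Big[(1-x_1)^2+\frac12\sum_{j=2}^J(x_{j-1}-x_j)^2\Big].
\]
The optimality conditions for $j\ge2$ make $x^*_j$ proportional to $\cosh((J+\frac12-j)\varphi)$, where $2\cosh\varphi=2+4n/(\kappa-1)$. Here $0<\varphi\le\bar\varphi$, because $\kappa\ge2$. Adding all the conditions gives $\frac{L'}{2n}(1-x^*_1)=\mu\sum_jx^*_j$. It follows that
\[
0<x_j^*\le x_1^*<1,\qquad x_1^*\ge\frac1{3nJ},\qquad x_J^*\ge\exp(-J\bar\varphi)\,x_1^*,\qquad F(0)-F(x^*)=\frac{L'x_1^*}{4n}.
\]
The projections of $0$ and $x^*$ have norm at most $\sqrt J$. Restoring the norm constraint can only increase $F$, and it leaves $F$ unchanged at these two points. So these formulas remain valid.

For every $\xi$, the minimizer lies in the span of the $v_j$ by symmetry, so its coordinates do not depend on $d$. As $\xi\downarrow0$, the two distance functions converge uniformly, and so the minimizer and the initial error converge. We can therefore fix $\xi>0$, independently of $d$, such that $\|x^*\|\le\varrho$, $0<x_J^*\le1$, and
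\[
\frac{\mu(x_J^*)^2/8}{F(0)-F(x^*)}\ge\frac{\exp(-2J\bar\varphi)}{12\kappa J}\ge\frac{\sqrt{\epsilon/\Delta}}{12\kappa^{3/2}\ln(\Delta/\epsilon)}>\frac\epsilon\Delta.
\]
The last inequality holds for large $c_0$. The rescaling $f_i(x)\mapsto u^2f_i(x/u)$ preserves $L$, $\mu$ and relative errors, and can make the initial error equal to $\Delta$. By strong convexity, it remains to show that the output is likely to be at distance at least $x_J^*/2$ from $x^*$.

\textbf{Hiding the chain}. Condition on the algorithm's random bits and on the sequence of sampled clients. Consider a simulated run in which the $l$-th call that reaches client $1$ is answered using only constraints $1,\dots,l$. The query points of this call depend only on $v_1,\dots,v_{l-1}$. The answer at each point is determined by its two projections, which have norm at most $\varrho$.

For the parity of $l$, the projection depends only on $v_1,\dots,v_l$, and the omitted constraints involve only coordinates $j\ge l+1$. For the other parity, the projection depends only on $v_1,\dots,v_{l-1}$, and the omitted constraints involve only coordinates $j\ge l$. In both cases, each such coordinate of the projection has conditional second moment at most $\varrho^2/(d-J)$.

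As $d\to\infty$, with probability tending to one, all these coordinates are at most $\xi/2$ in absolute value, for every $l<J$. The projections then satisfy the omitted constraints, so they are the true projections. Hence the simulated and the real run agree until client $1$ is reached for the $J$-th time.

If $N\le nJ/10$, then with probability at least $9/10$ client $1$ is reached fewer than $J$ times. The simulated output $x$ then depends only on $v_1,\dots,v_{J-1}$. If $\|x\|>2\varrho$, then $\|x-x^*\|\ge\varrho\ge x^*_J/2$. Otherwise $|x_J|\le x_J^*/2$, except with probability tending to zero. For large $d$, the success probability is thus below $3/4$ for some choice of the $v_j$. Therefore
\[
N>\frac{nJ}{10}=\Omega\Big(\Big(\frac n{\log n}+\sqrt{n\kappa}\Big)\log\frac\Delta\epsilon\Big).
\]
\qed

\end{document}
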